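# The Limits of Reducing Logic Program Merging to Revision

Claude

*Autonomous unpublished manuscript*

We examine how far the merging of logic programs under answer set semantics can be reduced to revision. Delgrande, Schaub, Tompits, and Woltran defined two merging operators, arbitration and basic merging, and expressed both through revision when there are two programs. We determine what happens with more programs.

We first keep the alphabet fixed. For every $n\ge 3$, we show that there are $n$ programs from which neither merging can be obtained by any finite composition of Boolean operations, revision, and merging of fewer than $n$ programs. The composition may be chosen after seeing the programs. By contrast, merging by aggregated Hamming distances is expressible through cardinality-based revision and Boolean operations.

Second, we allow the alphabet to grow. The classical models of the basic merging of $n$ satisfiable programs are given by one revision over $n-1$ copies of the alphabet. This is optimal among reductions of bounded depth whose other steps are local: with $N$ original atoms and at most $(n-1-\varepsilon)N$ atoms per step, exponentially many steps are needed. If $k$ programs may be merged at a time, exactly $\lceil (n-1)/(k-1)\rceil$ copies are needed to avoid this. The lower bounds also hold for arbitration, and none relies on a complexity-theoretic assumption.

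## 1. INTRODUCTION

*Belief revision* incorporates one body of information into another, while *belief merging* reconciles several bodies of information at once. Delgrande et al. [2009; 2013] brought both to answer set programming by comparing the SE models of programs. They introduced a set-containment based revision operator $*$, a cardinality-based operator $*_c$, and two merging operators, *arbitration* $\nabla$ and *basic merging* $\Delta$. We refer to the 2009 version of their paper as DSTW.

Two results of DSTW suggest that merging adds little to revision. Entailment is $\Pi^P_2$-complete for $*$, $\nabla$, and $\Delta$ alike (Theorems 7 and 13). Moreover, for two programs, Theorem 12 gives
$$\nabla(\langle P_1,P_2\rangle)=(P_1*P_2)\sqcup(P_2*P_1),\qquad \Delta(\langle P_1,P_2\rangle)=P_2*P_1, \tag{1}$$
where $\sqcup$ takes the union of the SE models. It is natural to ask whether (1) extends to more programs, perhaps through a longer expression. If it did, a group of agents could merge their programs by pairwise exchanges, and an implementation of revision would suffice for merging.

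We give two lower bounds, which cover different kinds of extension.

The first concerns compositions of any length over the given alphabet. For each $n\ge3$, merging $n$ programs is not expressible by Boolean operations and operators with fewer than $n$ arguments. This applies to every operator that selects models by their symmetric differences and is invariant under renaming atoms. Hence the operators of DSTW form a strict hierarchy, of which (1) describes the lowest level.

The second concerns reductions of bounded depth that may use new atoms, arbitrary auxiliary programs, and local translations such as renaming and forgetting. Here an extension of (1) exists, at the level of classical models: basic merging of $n$ satisfiable programs is one revision over $n-1$ copies of the alphabet. We prove that the factor $n-1$ cannot be lowered by any constant without taking exponentially many steps.

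The next section gives background and reviews earlier work. Section 3 treats a fixed alphabet and Section 4 treats larger alphabets, after which we close with a discussion. All theorems are proved in the appendix.

## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

We consider generalised logic programs over a finite alphabet $\mathcal A$, so rules may have disjunction and default negation $\sim$ in their heads. Interpretations are subsets of $\mathcal A$, and $Mod(P)$ is the set of classical models of $P$. Every set of interpretations equals $Mod(P)$ for some $P$.

An *SE model* of $P$ [Turner 2003] is a pair $(X,Y)$ with $X\subseteq Y$ such that $Y$ satisfies $P$ and $X$ satisfies the reduct $P^Y$. Programs with the same SE models are *strongly equivalent*, and $P\models_s Q$ means that each SE model of $P$ is one of $Q$. The pair $(Y,Y)$ is an SE model of $P$ iff $Y\in Mod(P)$. Consequently, $P$ is satisfiable iff $Mod(P)\ne\emptyset$, and $P\models_s\{\bot\leftarrow t\}$ iff no classical model of $P$ contains the atom $t$.

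The operations $\sqcap$ and $\sqcup$ intersect and unite sets of SE models, and hence also sets of classical models. We write $\neg P$ for any program whose classical models are the non-models of $P$. These three are the *Boolean operations*.

### 2.2 Revision and Merging

A *belief profile* is a sequence $\Psi=\langle P_1,\dots,P_n\rangle$ of programs. It is *satisfiable* if each $P_i$ is, and $Mod(\Psi)=Mod(P_1)\times\dots\times Mod(P_n)$. With $\ominus$ denoting symmetric difference, tuples of interpretations are compared as follows:

- $\overline Y\le_a\overline Z$ iff $Y_i\ominus Y_j\subseteq Z_i\ominus Z_j$ for all $i,j$;
- $\overline Y\le_b\overline Z$ iff $Y_1\ominus Y_j\subseteq Z_1\ominus Z_j$ for all $j$.

For satisfiable $\Psi$, the classical models of $\nabla(\Psi)$ are all components of the $\le_a$-minimal tuples in $Mod(\Psi)$. Those of $\Delta(\Psi)$ are the first components of the $\le_b$-minimal tuples. Thus $P_1$ plays the role of the integrity constraints in basic merging, and we count it among the $n$ programs.

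Revision is the case $Mod(P*Q)=Mod(\Delta(\langle Q,P\rangle))$. The operator $*_c$ is obtained in the same way by minimising $|Y_1\ominus Y_2|$. On classical models, these are the operators of Satoh [1988] and Dalal [1988]. Unsatisfiable programs are dropped from a profile, except that unsatisfiable constraints yield an unsatisfiable result.

DSTW also specify the SE models $(X,Y)$ with $X\subset Y$ of each result. We shall not need this part of the definitions. Our lower bounds already exclude obtaining the right classical models, so they exclude strong equivalence as well.

### 2.3 Relating Merging and Revision

The first identity in (1) goes back to Liberatore and Schaerf [1998], who relate the arbitration of two bases to revision in both directions. Konieczny and Pino Pérez [2002] show that merging a single base under constraints is a revision. Delgrande and Schaub [2004] define merging through separate copies of the language, an idea that we reuse in Theorem 3. For logic programs, Schwind and Inoue [2016] characterise the rational revision operators in terms of propositional ones.

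Other work studies expressiveness in different senses. Haret et al. [2016] ask which knowledge bases arise from merging bases in a restricted fragment. Rudolph and Sauerwald [2026] show that revision by sentences and multiple revision are mutually irreducible in a general class of logics. We know of no earlier lower bound on the number of bases that must be merged simultaneously, or on the alphabet needed to replace merging by revision.

## 3. MERGING OVER THE ORIGINAL ALPHABET

### 3.1 Three Programs

A small example shows that three programs behave differently from two. Theorem 11 of DSTW asserts that $\nabla(\Psi)\models_s\Delta(\langle\emptyset,\Psi\rangle)$ for every profile. Over $\{p,q\}$, consider
$$P_1=\{p\leftarrow\},\qquad P_2=\{\bot\leftarrow p\},\qquad P_3=\{p\leftarrow q,\ q\leftarrow p\}.$$
The tuple $\langle\{p\},\emptyset,\emptyset\rangle$ is $\le_a$-minimal, because the first two components of any tuple disagree on $p$. So $\{p\}$ is a model of the arbitration.

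However, $\{p\}$ differs on $p$ from every model of $P_2$, and it is not a model of $P_3$. The interpretation $\{p,q\}$ satisfies $P_1$ and $P_3$, and differs only on $p$ from a model of $P_2$. Hence $\{p\}$ is not a model of $\Delta(\langle\emptyset,P_1,P_2,P_3\rangle)$, and the assertion fails for three programs. Reducing the differences to one component of a tuple can increase the differences among the others.

### 3.2 Difference-Based Operators

We next isolate what the operators of DSTW have in common. The *pattern* of a tuple $\overline Y$ of length $k$ is
$$\delta(\overline Y)=\langle Y_1\ominus Y_1,\ Y_1\ominus Y_2,\ \dots,\ Y_1\ominus Y_k\rangle .$$
It determines all pairwise differences. Let $D(\Psi)=\{\delta(\overline Y)\mid\overline Y\in Mod(\Psi)\}$.

DEFINITION 1. *An operator $F$ with $k$ arguments is* difference-based *if there are maps $f_1,\dots,f_k$ from sets of patterns to sets of patterns, commuting with all permutations of $\mathcal A$, such that for satisfiable $\Psi$,*
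$$Mod(F(\Psi))=\{Y_i\mid 1\le i\le k,\ \overline Y\in Mod(\Psi),\ \delta(\overline Y)\in f_i(D(\Psi))\}.$$
*If some arguments are unsatisfiable, the same is required for the profile of the remaining ones, with maps that may depend on which positions remain. If none remains, the result is unsatisfiable.*

The operators $*$, $*_c$, $\nabla$, $\Delta$, $\sqcap$, and $\sqcup$ are difference-based. The maps $f_i$ are otherwise arbitrary. In particular, they need not select minimal patterns.

DEFINITION 2. *Let $n\ge3$ and let $T$ be a set of atoms. An* $(n,T)$-expression *is a finite term built from $n$ program variables and fixed programs over $T$, using Boolean operations and difference-based operators with fewer than $n$ arguments.*

The value $E(\Psi)$ of an expression $E$ is determined up to its classical models. Some restriction on the fixed programs is necessary here. We shall let $E$ depend on the profile, and otherwise $E$ could simply state the answer.

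### 3.3 A Strict Hierarchy

THEOREM 1. *Let $n\ge3$ and let $T$ be a finite set of atoms containing $t$. There are an alphabet $\mathcal A\supseteq T$ with $|\mathcal A\setminus T|\le 2^{O(n\log n)}$ and satisfiable profiles $\Psi,\Psi'$ of $n$ programs over $\mathcal A$ such that, for $\mathsf M\in\{\nabla,\Delta\}$:*

*(1) $\mathsf M(\Psi)\models_s\{\bot\leftarrow t\}$, whereas $\mathsf M(\Psi')\not\models_s\{\bot\leftarrow t\}$.*

*(2) For every $(n,T)$-expression $E$, the program $E(\Psi)$ is satisfiable iff $E(\Psi')$ is.*

*(3) No $(n,T)$-expression $E$ satisfies $Mod(E(\Psi'))=Mod(\mathsf M(\Psi'))$.*

Parts (1) and (2) exclude adaptive procedures too. Suppose that a procedure repeatedly applies the permitted operators and tests the results for satisfiability or classical entailment. It receives the same answers on both profiles, so it cannot decide whether the merging entails $\bot\leftarrow t$.

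Merging $n$ programs subsumes merging fewer, since unsatisfiable arguments are dropped. The hierarchy is therefore strict at every level from two programs on.

### 3.4 Remarks

The theorem also applies to answer sets. Call a program *total* if all its SE models have the form $(Y,Y)$. Adding the rules $a;\sim a\leftarrow$ for all atoms makes a program total without changing its classical models, which then coincide with its answer sets. The operators of DSTW preserve totality. So, if the profiles, fixed programs, and complements are taken to be total, compositions of these operators cannot even produce the right answer sets.

The obstacle is specific to the way $\nabla$ and $\Delta$ compare tuples. The usual merging operators of propositional logic minimise the sum, maximum, or lexicographic maximum of Hamming distances [Konieczny and Pino Pérez 2002], and for them there is no such hierarchy. Let $dist(Y,P)=\min\{|Y\ominus Z|\mid Z\in Mod(P)\}$.

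THEOREM 2. *Fix an alphabet and a function $g$ from $\mathbb N^{n-1}$ to a linearly ordered set. There is an expression using only $*_c$ and Boolean operations whose classical models, on every satisfiable profile, are the models $Y$ of $P_1$ that minimise $g(dist(Y,P_2),\dots,dist(Y,P_n))$.*

It follows that allowing such operators on satisfiable profiles of any length would not affect Theorem 1.

## 4. MERGING OVER COPIES OF THE ALPHABET

### 4.1 A Reduction

With a larger alphabet, several programs can be placed side by side and treated as one.

THEOREM 3. *Let $k\ge2$ and $c\ge1$ be integers with $c(k-1)\ge n-1$. From a satisfiable profile $\Psi$ of $n$ programs, one can construct in polynomial time a profile $\Phi$ of $k$ programs over $c$ copies of the alphabet such that $Mod(\Delta(\Psi))$ is the projection of $Mod(\Delta(\Phi))$ to the first copy. In particular, one revision over $n-1$ copies suffices.*

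### 4.2 Complexity of Reductions

To show that this number of copies is needed, we must say what else a reduction may do. If it could inspect the whole profile at will, it could compute the merging itself. We therefore bound the number of models inspected together.

DEFINITION 3. *A* local step *of width $w$ specifies an alphabet and, for each interpretation $Y$ over it, a formula $\varphi_Y$ in disjunctive normal form with at most $w$ literals per term. The variables of $\varphi_Y$ are statements "$Z\in Mod(R)$" about previously obtained programs $R$. The step produces a program whose classical models are the $Y$ for which $\varphi_Y$ is true.*

The formulas are fixed in advance and may have any number of terms. Local steps include the Boolean operations, renaming, forgetting any set of atoms, substituting formulas for atoms, and introducing an arbitrary fixed program.

DEFINITION 4. *A* reduction *of arity $k$ and width $w$ is a fixed sequence of steps starting from $P_1,\dots,P_n$. Each step is a local step of width $w$, or applies $*$, $*_c$, $\nabla$, or $\Delta$ to at most $k$ earlier programs over a common alphabet. Its* depth *is the length of the longest chain of dependent steps. It* computes *$\mathsf M$ if its last program has the classical models of $\mathsf M(\Psi)$ for every satisfiable $\Psi$ over $\mathcal A$.*

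THEOREM 4. *Fix integers $n\ge3$, $k\ge2$, and $d,w\ge1$, and reals $c\ge1$ and $\gamma>0$ with*
$$c(k-1)+\gamma<n-1 .$$
*For all sufficiently large $N$, no reduction of arity $k$, width $w$, and depth $d$, with at most $2^{\gamma N}$ steps and at most $cN$ atoms in each step, computes $\nabla$ or $\Delta$ for $n$ programs over $N$ atoms.*

The construction in Theorem 3 is a reduction with a bounded number of steps and bounded width. Hence $\lceil(n-1)/(k-1)\rceil$ is exactly the number of copies at which basic merging has reductions of bounded depth and width with subexponentially many steps. Over the original alphabet, such a reduction to revision needs $2^{(n-2-o(1))N}$ steps, even with arbitrary fixed programs.

For $k=2$, the threshold $n-1$ is exact for arbitration as well. A pattern can be read as an interpretation over $n-1$ copies. Three local steps then compute the patterns that occur, the patterns that are dominated, and the result (see Lemma 3).

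The proof of Theorem 4 uses the method of Rossman [2008] for detecting cliques with constant-depth circuits, which Amano [2010] extended to hypergraphs. To obtain the exact threshold, we need a version in which a whole disjunction of short conjunctions counts as one gate. We prove this version in full.

## 5. DISCUSSION

We have shown that the reduction of merging to revision in DSTW cannot be extended to three or more programs over the same alphabet. Each further program yields an operator that is not expressible through difference-based operators of smaller arity and Boolean operations. Copies of the alphabet restore the reduction for basic merging, and we determined how many are needed at bounded depth and width. These distinctions are invisible at the level of the polynomial hierarchy.

Several questions remain. Theorem 3 recovers the classical models of a merging, and we have not determined how many atoms are needed to recover all its SE models. The profiles in Theorem 1 are large and come from a probabilistic argument, so small explicit ones would be of interest. Last, we have not settled whether arbitration can be expressed through basic merging of arbitrarily many programs, or conversely.

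## A. APPENDIX

### A.1 Proof of Theorem 1

We colour interpretations by their syndromes in a Hamming code. The colourings satisfy extension properties like those of random structures [Fagin 1976].

Let $\mathbb F$ be a field whose order $q$ is a power of two, and fix distinct $u_1=0,u_2,\dots,u_n\in\mathbb F$. A *colouring* is a map $\chi:\mathbb F\to\{0,\dots,n\}$. It is *$k$-generic* if, for all $r\le k$, all distinct $v_1=0,v_2,\dots,v_r\in\mathbb F$, and all colours $c_1,\dots,c_r$:

(G1) there is an $s\in\mathbb F$ with $\chi(s+v_i)=c_i$ for $1\le i\le r$;

(G2) for every $s\in\mathbb F$ there is a $\lambda\ne0$ with $\chi(s+\lambda v_i)=c_i$ for $2\le i\le r$.

LEMMA 1. *For some $q\le2^{O(n\log n)}$, there are an $n$-generic colouring $\chi$ and an $(n-1)$-generic colouring $\chi'$ such that:*

*(a) For distinct $v_1=0,v_2,\dots,v_n$, there is an $s$ with $\chi'(s+v_i)=i$ for all $i$ iff $\langle v_1,\dots,v_n\rangle\ne\langle u_1,\dots,u_n\rangle$.*

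*(b) Among the $s$ with $\chi'(s)=0$, some but not all satisfy $\chi'(s+u_j)=j$ for all $j\ge2$.*

PROOF. Choose $\chi$ uniformly at random. Obtain $\chi'$ by changing from $1$ to $0$ the colour of every $s$ such that $\chi(s+u_i)=i$ for all $i$. This ensures the "only if" part of (a).

A *request* is a partial colouring $\rho$ of at most $n$ points. It is *exceptional* if it has the form $s+u_i\mapsto i$ ($1\le i\le n$). Say that $\rho$ is *met* if $\chi$ extends it and, unless it is exceptional, $\chi'$ extends it too. This event depends only on the colours in the *neighbourhood* $\mathrm{dom}(\rho)+\{u_1,\dots,u_n\}$.

Each request is met with probability at least $(n+1)^{-2n}$. This is clear for exceptional requests. Otherwise, for each $s$ with $\rho(s)=1$, there is a $j\ge2$ such that $\rho(s+u_j)$ is undefined or differs from $j$. If it is undefined, additionally prescribe colour $0$ there. At most $2n$ points are now prescribed. If $\chi$ obeys these prescriptions, no point of $\mathrm{dom}(\rho)$ is recoloured.

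Consider an instance of (G1), of (G2) with $r\ge2$, or of the "if" part of (a). It holds once some member of a family of requests is met. The family is indexed by $s$, or by $\lambda$ in the case of (G2). The instances needed for $\chi'$ involve no exceptional requests.

The neighbourhood of a request intersects at most $n^4$ neighbourhoods in its family. Indeed, an equation $s+v_i+u_a=s'+v_j+u_b$ determines $s'$, and an equation $\lambda v_i+u_a=\lambda'v_j+u_b$ with $v_j\neq0$ determines $\lambda'$. So each family contains at least $(q-1)/n^4$ requests with disjoint neighbourhoods. There are at most $3nq^n(n+1)^n$ instances. The probability that one fails is therefore at most
$$3nq^n(n+1)^n\exp\!\big(-(n+1)^{-2n}(q-1)/n^4\big),$$
which is less than $1$ for a suitable $q\le2^{O(n\log n)}$.

For (b), apply (G1) for $\chi$ to $u_1,\dots,u_n$, once with colours $0,2,\dots,n$ and once with all colours $0$. None of the points obtained is recoloured. □

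Let $\mathcal A=T\cup\{a_v\mid v\in\mathbb F\setminus\{0\}\}$, where the $a_v$ are new atoms. Put $h(Y)=\sum_{a_v\in Y}v$. The map $h$ is onto, and $h(Y\ominus Z)=h(Y)+h(Z)$.

Under a colouring $\xi$, the *colour* of $Y$ is $\xi(h(Y))$, and its *type* is $(Y\cap T,\xi(h(Y)))$. For a set $\Gamma$ of types, let $[\Gamma]_\xi$ be the set of interpretations with type in $\Gamma$. Every type occurs under a generic colouring.

LEMMA 2. *Let $F$ be a difference-based operator with $k$ arguments, and let $\Gamma_1,\dots,\Gamma_k$ be sets of types. There is a set $\Gamma$ of types such that, for every $k$-generic $\xi$, applying $F$ to programs with models $[\Gamma_1]_\xi,\dots,[\Gamma_k]_\xi$ gives a program with models $[\Gamma]_\xi$.*

PROOF. Whether an argument is satisfiable does not depend on $\xi$, so we may assume that all $\Gamma_i$ are nonempty. Let $\Phi_\xi$ be the profile of arguments.

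We claim that a pattern $\langle\delta_1=\emptyset,\delta_2,\dots,\delta_k\rangle$ lies in $D(\Phi_\xi)$ iff there are types $(Z_i,c_i)\in\Gamma_i$ such that
$$Z_1\ominus Z_i=\delta_i\cap T\ \text{ for all } i,\qquad\text{and}\qquad c_i=c_j\ \text{ whenever } h(\delta_i)=h(\delta_j).$$
Necessity is immediate. For sufficiency, (G1) gives an $s$ with $\xi(s+h(\delta_i))=c_i$ for all $i$. Choose $Y_1$ with $Y_1\cap T=Z_1$ and $h(Y_1)=s$, and put $Y_i=Y_1\ominus\delta_i$.

Thus $D=D(\Phi_\xi)$ does not depend on $\xi$. For $\lambda\ne0$, let $\pi_\lambda$ be the permutation that fixes $T$ and sends $a_v$ to $a_{\lambda v}$. Since $h(\pi_\lambda Y)=\lambda h(Y)$, the claim shows that $D$ is invariant under $\pi_\lambda$. By Definition 1, so is every $f_i(D)$.

Now let $\xi$ and $\zeta$ be $k$-generic, possibly equal. Let $Y\in Mod(F(\Phi_\xi))$, say $Y=Y_i$ with $\overline Y\in Mod(\Phi_\xi)$ and $\delta(\overline Y)\in f_i(D)$. Let $W$ have the same type under $\zeta$ as $Y$ has under $\xi$. Put $v_j=h(Y_i\ominus Y_j)$ and $c_j=\xi(h(Y_j))$. Equal $v_j$ have equal $c_j$, and $\zeta(h(W))=c_i$. So (G2) provides a $\lambda\neq0$ with $\zeta(h(W)+\lambda v_j)=c_j$ for all $j$. Define
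$$W_j=W\ominus\pi_\lambda(Y_i\ominus Y_j).$$
Then $W_j$ has the same type under $\zeta$ as $Y_j$ has under $\xi$. Moreover, $W_i=W$ and $\delta(\overline W)=\pi_\lambda\delta(\overline Y)\in f_i(D)$. Hence $W\in Mod(F(\Phi_\zeta))$. Membership in the result therefore depends only on the type, in the same way for all $k$-generic colourings. □

We now prove the theorem. Given a colouring, define a profile as follows:

- The models of $P_1$ are the interpretations of colour $0$ that contain $t$ and those of colour $1$ that do not.
- For $j\ge2$, the models of $P_j$ are the interpretations of colour $j$ that do not contain $t$.

Let $\Psi$ and $\Psi'$ be the profiles for $\chi$ and $\chi'$. Both colourings are $(n-1)$-generic. By induction on an $(n,T)$-expression $E$, using Lemma 2, there is a set $\Gamma$ with
$$Mod(E(\Psi))=[\Gamma]_\chi\qquad\text{and}\qquad Mod(E(\Psi'))=[\Gamma]_{\chi'}. \tag{2}$$
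This proves Part (2).

Next, consider a tuple $\overline Y$ of models of either profile in which $t$ occurs. Then $t$ occurs in $Y_1$ only. The colours of the components are $0,2,\dots,n$, so the elements $v_i=h(Y_1\ominus Y_i)$ are distinct.

Suppose that some $s$ has $s+v_i$ coloured $i$ for every $i$. Choose $G\subseteq\mathcal A\setminus T$ with $h(G)=s+h(Y_1)$. Then
$$\langle (Y_1\ominus G)\setminus\{t\},\ Y_2\ominus G,\ \dots,\ Y_n\ominus G\rangle$$
is a tuple of models. Its pairwise differences are those of $\overline Y$ with $t$ removed. Hence $\overline Y$ is minimal in neither order.

For $\chi$, such an $s$ always exists, so no model of $\mathsf M(\Psi)$ contains $t$. For $\chi'$, it exists unless $v_i=u_i$ for all $i$. Thus every model $Y$ of $\mathsf M(\Psi')$ that contains $t$ satisfies
$$\chi'(h(Y))=0\qquad\text{and}\qquad\chi'(h(Y)+u_j)=j\ \text{ for all } j\ge2. \tag{3}$$

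Conversely, let $Y$ contain $t$ and satisfy (3). Put $Y_1=Y$ and $Y_j=Y\ominus\{t,a_{u_j}\}$ for $j\ge2$. Then $\overline Y\in Mod(\Psi')$. Suppose that $\overline Z\in Mod(\Psi')$ and $\overline Z\le_b\overline Y$. Since $Z_1$ and $Z_j$ have different colours, $a_{u_j}\in Z_1\ominus Z_j$, and so $h(Z_j)=h(Z_1)+u_j$. By Lemma 1(a), $Z_1$ cannot have colour $1$. Hence $t\in Z_1$ and $\delta(\overline Z)=\delta(\overline Y)$. As $\le_a$ implies $\le_b$, the tuple $\overline Y$ is minimal in both orders.

The models of $\mathsf M(\Psi')$ containing $t$ are therefore exactly those satisfying (3). By Lemma 1(b), they include some but not all interpretations of type $(\{t\},0)$. This gives Part (1) and, together with (2), Part (3). □

### A.2 Proof of Theorem 2

For $j\ge2$, put $B_{j,0}=P_j$ and
$$B_{j,r+1}=B_{j,r}\sqcup(P_j*_c\neg B_{j,r}).$$
If some interpretation has distance greater than $r$ from $P_j$, then one on a shortest path to it has distance exactly $r+1$. By induction, the models of $B_{j,r}$ are thus the $Y$ with $dist(Y,P_j)\le r$.

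Let $g_1<\dots<g_m$ be the values of $g$ on $\{0,\dots,|\mathcal A|\}^{n-1}$. A Boolean combination $G_i$ of $P_1$ and the $B_{j,r}$ defines the models of $P_1$ with value $g_i$. Put $H_m=G_m$ and
$$H_i=G_i*_c(G_i\sqcup H_{i+1}).$$
Then $H_i$ has the models of $G_i$ if $G_i$ is satisfiable, and those of $H_{i+1}$ otherwise. So $H_1$ is the required expression. □

### A.3 Proof of Theorem 3

Appending an empty program to $\Psi$ does not change $Mod(\Delta(\Psi))$, since in a minimal tuple the new component equals the first. We may thus assume that $n-1=c(k-1)$. Write $a^r$ and $P^r$ for the $r$-th copy of an atom or program. Define $\Phi=\langle Q_1,\dots,Q_k\rangle$ by
$$Q_1=P_1^1\cup\{a^r\leftarrow a^1,\ a^1\leftarrow a^r\mid a\in\mathcal A,\ 2\le r\le c\},$$
$$Q_{i+1}=\bigcup_{r=1}^{c}P^{\,r}_{1+(i-1)c+r}\qquad(1\le i<k).$$
A model of $Q_1$ consists of $c$ copies of one model of $P_1$. A model of $Q_{i+1}$ consists of one model of each program in its group. This gives a bijection between $Mod(\Psi)$ and $Mod(\Phi)$. Set containment holds iff it holds in each copy, so the bijection preserves $\le_b$ in both directions. The claim follows. □

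### A.4 Proof of Theorem 4

By a *circuit of width $w$* we mean a Boolean circuit in which each gate is a disjunction of arbitrarily many terms. A term is a conjunction of at most $w$ inputs or earlier gates, each possibly negated. The *size* is the number of gates. The *table* of a program has one bit per interpretation, indicating whether it is a classical model.

LEMMA 3. *Fix $k\ge2$. For $*$, $*_c$, $\nabla$, or $\Delta$ applied to at most $k$ programs over $N'$ atoms, the table of the result is computed from the tables of the arguments by a circuit of depth $3$, width $2k+1$, and size $O(2^{(k-1)N'})$.*

PROOF. One gate per argument tests its satisfiability. For each nonempty set $I$ of argument positions and each pattern $\delta$ on $I$, introduce two gates:

- $D_{I,\delta}$ is the disjunction, over all tuples with pattern $\delta$, of the term stating that the tuple consists of models.
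- $B_{I,\delta}$ is the disjunction of all $D_{I,\delta'}$ with $\delta'$ strictly smaller than $\delta$ in the order used by the operator.

The output gate for $Y$ has one term for each $I$ and each tuple on $I$ that would contribute $Y$ to the result if it were minimal. The term states that $I$ is the set of satisfiable arguments, that the tuple consists of models, and that $B_{I,\delta}$ is false for its pattern $\delta$. There are at most $2^{(k-1)N'}$ patterns for each $I$. □

Next, let $K>\ell\ge1$. Let $\mathcal E$ be the set of $\ell$-element subsets of $\{1,\dots,K\}$, let $e=|\mathcal E|$, and let $[m]=\{1,\dots,m\}$. Introduce a variable $x_{S,y}$ for each $S\in\mathcal E$ and $y\in[m]^S$, and define
$$CL=\bigvee_{u\in[m]^K}\ \bigwedge_{S\in\mathcal E}x_{S,u|S}.$$
We call $u$ a *clique* if its conjunction is true.

We use the switching lemma of Håstad [1986] in the following form [O'Donnell 2014, Section 4.5]. A *$\sigma$-restriction* independently leaves each variable free with probability $\sigma$, and otherwise gives it a uniformly random value. For $\sigma\le1/5$, a formula in disjunctive normal form with terms of length at most $w$ has decision-tree depth at least $s$ after a $\sigma$-restriction with probability at most $(5\sigma w)^s$.

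LEMMA 4. *For all $w\ge1$ and $0<\eta<1$, there is an $\ell$ such that the following holds for all sufficiently large $K$ and every $d$. For sufficiently large $m$, no circuit of width $w$, depth $d$, and size at most $m^{(1-\eta)K}$ computes $CL$.*

PROOF. Put $\theta=\eta/(16(w+1))$. Choose $\ell$ with $\theta^{1/\ell}\ge1-\eta/4$, and take $K>\ell$ large enough that $\theta e\ge1$. Put $\alpha=(K+1)/e$ and $p=m^{-\alpha}$. Below, $m$ tends to infinity and all other parameters are constants. Suppose that a circuit as described exists.

Let $X$ make each variable true independently with probability $p$, and choose $u\in[m]^K$ uniformly. For a function $g$ of the variables, fix all variables except the $x_{S,u|S}$ according to $X$. This induces a function on $\{0,1\}^{\mathcal E}$. Let $Sens(g)\subseteq\mathcal E$ be the set of coordinates on which the induced function depends. Call $H\subseteq\mathcal E$ *medium* if
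$$\theta e<|H|\le(w+1)\theta e.$$

*Step 1: $Sens(CL)=\mathcal E$ with probability $1-o(1)$.*

Make all $x_{S,u|S}$ true. For $j<K$, the expected number of cliques agreeing with $u$ in exactly $j$ positions is at most
$$2^Km^{K-j}p^{\,e-\binom j\ell}\le2^Km^{-1+j/K}\le 2^Km^{-1/K},$$
where we used $\binom j\ell/e\le j/K$. So, with probability $1-o(1)$, there is no clique other than $u$. In that case, $CL$ induces the conjunction of all $e$ coordinates.

*Step 2: For medium $H$, and for any gate $g$ of any circuit of width $w$, depth $d$, and size at most $m^K$,*
$$\Pr[Sens(g)=H]=O(m^{-(1-\eta/2)K}), \tag{4}$$
*with a constant independent of the circuit.*

Let $\rho$ independently leave each variable free with probability $p^2$, make it true with probability $p$, and make it false otherwise. We can generate $\rho$ in two stages. First, make each variable false with probability $1-2p-p^2$. Then apply a $\sigma$-restriction to the rest, where $\sigma=p^2/(2p+p^2)\le m^{-\alpha}$. The second stage is a composition of $d$ independent $\sigma^{1/d}$-restrictions.

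Put $s=\lceil3Kd/\alpha\rceil$. If all inputs of a gate have decision trees of depth at most $s$, the gate has a disjunctive normal form with terms of length at most $ws$. Apply the switching lemma to one layer of gates at a time. After $\rho$, all gates have decision trees of depth at most $s$, except with probability at most
$$m^K(5wsm^{-\alpha/d})^s\le m^{-K}.$$
Thus, except with this probability, the set $V$ of variables on which $g|_\rho$ depends has at most $2^s$ elements.

Let $U=\bigcup H$ and $v=|U|$. For $z\in[m]^U$, put $H(z)=\{x_{S,z|S}\mid S\in H\}$. Let $A_z$ be the event that $g$ depends on every variable in $H(z)$ when all other variables are fixed according to $X$.

If $Sens(g)=H$, then $A_{u|U}$ holds. Indeed, the induced function ignores the coordinates outside $H$, so these may be given their values in $X$. Moreover,
$$\Pr[H(z)\subseteq V]\ge p^{2|H|}\Pr[A_z].$$
To see this, condition on $\rho$ leaving $H(z)$ free, and make its other free variables false. The resulting assignment outside $H(z)$ is distributed as $X$, and fixing variables cannot create a dependence.

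The set $H(z)$ determines $z$. Hence the expected number of $z$ with $H(z)\subseteq V$ is at most $2^{se}+m^Km^{-K}=O(1)$. Averaging over $z$ gives
$$\Pr[Sens(g)=H]=O(m^{-v+2\alpha|H|}).$$
From $\theta e<|H|\le\binom v\ell\le(v/K)^\ell e$ we get $v\ge(1-\eta/4)K$. Also, $2\alpha|H|\le4K(w+1)\theta=\eta K/4$. This proves (4).

*Step 3: Passing to a medium set.*

After removing repetitions, each gate has at most $m^{O(1)}$ terms. For a gate $g$ and an integer $a\geq1$, let $g_a$ be obtained by keeping each term with probability $2^{-a}$. These choices are independent of one another and of $X$ and $u$.

Fix $X$ and $u$ with $Sens(CL)=\mathcal E$. Let $g$ be the first gate, in a fixed topological order, with $|Sens(g)|>\theta e$. Each input variable has $|Sens|\le1\le\theta e$, so each term of $g$ has $|Sens|\le w\theta e$.

Group the terms of $g$ by the function that they induce on $\{0,1\}^{\mathcal E}$. There are at most $R=2^{2^e}$ classes, which we list in order of non-increasing size. Adding a class to a disjunction increases $|Sens|$ by at most $w\theta e$. So, for some $j$, the disjunction of the first $j$ classes has a medium $Sens$.

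Let $b$ be the size of the $j$-th class, and choose $a$ with $1/4<2^{-a}b\le1/2$. Then $a=O(\log m)$. Each of the first $j$ classes keeps a term in $g_a$ with probability at least $1-\exp(-1/4)>1/5$. Each later class loses all its terms with probability at least $1/2$. Therefore $Sens(g_a)$ is medium with probability at least $5^{-R}$.

Every outcome of $g_a$ is a gate of a circuit to which (4) applies. Summing over all gates, all $O(\log m)$ values of $a$, and all medium $H$ yields
$$5^{-R}\Pr[Sens(CL)=\mathcal E]\le O\big(m^{(1-\eta)K}\cdot\log m\cdot m^{-(1-\eta/2)K}\big)=o(1).$$
This contradicts Step 1. □

It remains to encode $CL$ in a merging problem. We divide a candidate clique among the programs, in the manner of the reduction from satisfiability to orthogonal vectors [Williams 2005].

LEMMA 5. *Let $K=(n-1)L$, $m=\binom b{\lfloor b/2\rfloor}$, and $N\ge(L+\ell)b+e+1$. For every assignment to the variables of $CL$, there is a satisfiable profile $\Psi$ of $n$ programs over $N$ atoms such that, for $\mathsf M\in\{\nabla,\Delta\}$, some model of $\mathsf M(\Psi)$ contains $t$ iff $CL$ is true. Each table entry of $\Psi$ is a fixed constant or a fixed negated variable.*

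PROOF. Besides $t$, use $L$ blocks of $b$ *data atoms* and $\ell b+e$ *address atoms*. Any remaining atoms are false in all models.

Give each of the $em^\ell$ variables $x$ a distinct nonempty set $adr(x)$ of address atoms. Split $\{1,\dots,K\}$ into sets $I_2,\dots,I_n$ of size $L$. For $z\in[m]^{I_j}$, let $code(z)$ represent the $i$-th entry of $z$ by a $\lfloor b/2\rfloor$-element subset of the $i$-th block. For each $j$, this encoding is injective, and all codes have the same cardinality. Define
$$Mod(P_1)=\{\{t\}\}\cup\{adr(x)\mid x\text{ is false}\}.$$
For $j\ge2$, let the models of $P_j$ be the sets $code(z)$ with $z\in[m]^{I_j}$, together with the sets $code(z)\cup adr(x_{S,y})$ for which $z$ and $y$ agree on $S\cap I_j$.

Suppose that $u$ is a clique, and let
$$\overline Y=\langle\{t\},code(u|I_2),\dots,code(u|I_n)\rangle.$$
Let $\overline Z\le_b\overline Y$ be a tuple of models. Since $Z_1$ has no data atoms, each $Z_j$ with $j\ge2$ has data part $code(u|I_j)$. It also has the same address part as $Z_1$. If $Z_1=adr(x_{S,y})$, then $y$ agrees with $u$ on every $S\cap I_j$, so $y=u|S$. This is impossible, because $x_{S,u|S}$ is true. Hence $Z_1=\{t\}$ and $\overline Z=\overline Y$. So $\overline Y$ is minimal in both orders.

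Suppose now that there is no clique. A tuple $\overline Y$ of models in which $t$ occurs has $Y_1=\{t\}$, and its data parts encode some $u\in[m]^K$. Choose a false variable $x=x_{S,u|S}$. Then
$$\langle adr(x),\ code(u|I_2)\cup adr(x),\ \dots,\ code(u|I_n)\cup adr(x)\rangle$$
is a tuple of models. Its pairwise differences are the data parts of those of $\overline Y$, and in particular omit $t$. It is thus strictly smaller than $\overline Y$ in both orders. □

We can now prove the theorem. Suppose that reductions as described exist for infinitely many $N$, and put $\beta=c(k-1)+\gamma<n-1$.

A local step needs at most $2^{cN}$ gates of width $w$. By Lemma 3, the reduction therefore gives a circuit of width $w'=\max(w,2k+1)$, depth at most $3d$, and size $O(2^{\beta N})$. One further gate tests whether the result has a model containing $t$.

Choose $\eta\in(0,1)$ with $(1-\eta)(n-1)>\beta$, and take $\ell$ from Lemma 4 for $w'$ and $\eta$. Choose $L$ so large that the lemma applies to $K=(n-1)L$ and
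$$\beta'=(1-\eta)(n-1)\frac{L}{L+\ell}>\beta.$$
Put $b=\lfloor(N-e-1)/(L+\ell)\rfloor$ and $m=\binom b{\lfloor b/2\rfloor}$. Substituting the tables from Lemma 5 gives a circuit for $CL$ of width $w'$, depth at most $3d+1$, and size $O(2^{\beta N})$.

Since $\log_2m=b-O(\log b)$, Lemma 4 requires size greater than
$$m^{(1-\eta)K}=2^{\beta'N-O(\log N)}.$$
For large $N$, this is a contradiction. □
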